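# On the Nonemptiness of the Domain of the Basic Multifunction in Linear Fractional Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear fractional vector optimization problem has a weakly efficient solution exactly when the domain of its basic multifunction is nonempty, and an efficient solution exactly when this domain contains a positive weight. For rational data and a feasible set given by linear inequalities, we determine the complexity of both questions under every bound on the number $m$ of criteria and the dimension $k$ of the recession cone. They are decidable in polynomial time if $m=1$, if $k\le 2$, or if $m=2$ and $k$ is bounded. They are NP-complete in all other cases where $m$ or $k$ is bounded, in particular for $m=2$ with $k$ unrestricted and for $m=k=3$. Without bounds they are complete for the existential theory of the reals, even on the nonnegative orthant. The proof realizes every nonempty open semialgebraic subset of the positive orthant as an efficient frontier, up to a linear embedding, and as the domain of a basic multifunction, up to homotopy.

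## 1. Introduction

In a *linear fractional vector optimization problem* (LFVO problem), several ratios of affine functions are minimized over a polyhedron. Starting from Malivert's optimality conditions [11], Yen and Phuong [21] attached a monotone affine variational inequality to each weight vector $\lambda$. The solution map $F$ of this family is the *basic multifunction*. Its image is the weakly efficient solution set, and the positive weights give the efficient solutions.

On a bounded feasible set every weight yields a solution. On an unbounded one this can fail, and the solution sets can be disconnected [3]. Hoa, Phuong and Yen [7] studied the set $\operatorname{dom}F$ of weights that do yield a solution. If the recession cone is a ray, they proved that each such weight is joined to a vertex of the weight simplex by a segment in $\operatorname{dom}F$. If each criterion is affine or the reciprocal of an affine function, they proved that $\operatorname{dom}F$ is a polyhedron. Their purpose was to count connected components, a subject continued in [6].

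These two results have another consequence. In both cases, linear programming decides whether $\operatorname{dom}F$ is empty. In the first case it suffices to test the vertices of the simplex. This suggests the question studied here: *how large can the recession cone be before it becomes hard to decide whether the domain of the basic multifunction is nonempty?*

We have not found this question in the literature. Algorithms for bicriteria LFVO problems go back to [2], and proper efficiency on unbounded sets is examined in [8]. For polynomial vector problems, existence conditions under nondegeneracy at infinity are given in [9], and certificates of nonexistence in [15]. Optimizing over the efficient set of a linear vector problem is NP-hard (see [10]), but the nonemptiness of that set is decided by linear programming.

Our answer is the following table. It applies both to efficient and to weakly efficient solutions. Here $m$ is the number of criteria and $k$ is the dimension of the recession cone.

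| | $k\le 2$ | $k\le k_0$, with $k_0\ge3$ fixed | $k$ arbitrary |
|---|---|---|---|
| $m\le2$ | polynomial | polynomial | NP-complete |
| $m\le m_0$, with $m_0\ge3$ fixed | polynomial | NP-complete | NP-complete |
| $m$ arbitrary | polynomial | NP-complete | $\exists\mathbb R$-complete |

The polynomial algorithms develop the use of recession directions in [7, Lemma 3.1]. The NP-hardness proofs use a variant of the polytopes of Pardalos and Vavasis [16] and Matsui [13]. The last entry combines a realization theorem for semialgebraic sets with the theorem of Mnëv [14] and Shor [20] on point configurations. The same realization theorem gives problems in which every weight of $\operatorname{dom}F$ has a positive but doubly exponentially small coordinate.

Sec. 2 collects the tools. Sec. 3 states the main theorem and proves its upper bounds. Sec. 4 contains the two NP-hardness reductions. Sec. 5 proves the realization theorem and completes the proof of the main theorem. Sec. 6 contains some remarks and questions.

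Inequalities between vectors are componentwise. The relative interior and the closure of a set $Z$ are written $\operatorname{ri}Z$ and $\overline Z$. A set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial inequalities. Complexity refers to the Turing model, with rational numbers written in binary. The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the nonemptiness of a semialgebraic set with integer data. It lies between NP and PSPACE (see [12, 18]).

## 2. Preliminaries

Let $D=\{x\in\mathbb R^n: Cx\le d\}$ be nonempty, and let
$$u_i(x)=a_i^Tx+\alpha_i,\qquad v_i(x)=b_i^Tx+\beta_i,\qquad f_i=u_i/v_i\qquad(i=1,\dots,m).$$
The denominators do not vanish on $D$. Changing the signs of $u_i$ and $v_i$ if necessary, we assume that $v_i>0$ on $D$. We consider the problem
$$\text{(P)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_m(x))\ \text{ subject to } x\in D.$$

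A point $x\in D$ is *efficient* if no $y\in D$ satisfies $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is *weakly efficient* if no $y\in D$ satisfies $f(y)<f(x)$. These points form the sets $E(\mathrm P)$ and $E^w(\mathrm P)$. The set $f(E(\mathrm P))$ is the *efficient frontier*.

Put $K=0^+D=\{r:Cr\le0\}$ and $k=\dim K$. The dual cone is
$$K^*=\{\xi:\langle\xi,r\rangle\ge0\ \ \forall r\in K\}=\{-C^T\eta:\eta\ge0\}.$$
Since $v_i>0$ on $D$, we have $b_i\in K^*$. Define
$$g_i(x)=v_i(x)a_i-u_i(x)b_i,\qquad \omega_i(r,r')=(b_i^Tr)(a_i^Tr')-(a_i^Tr)(b_i^Tr'),$$
and put $g_\lambda=\sum_i\lambda_ig_i$ and $\omega_\lambda=\sum_i\lambda_i\omega_i$. The forms $\omega_i$ are skew-symmetric, and
$$\langle g_i(x),y-x\rangle=v_i(x)u_i(y)-u_i(x)v_i(y),\tag{2.1}$$
$$\langle g_i(x+r),r'\rangle=\langle g_i(x),r'\rangle+\omega_i(r,r').\tag{2.2}$$

**Definition 2.1** (see [7]). Let $\Lambda=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$. The *basic multifunction* of (P) is
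$$F(\lambda)=\{x\in D:\langle g_\lambda(x),y-x\rangle\ge0\ \ \forall y\in D\},\qquad\lambda\in\Lambda.$$
Its *domain* is $\operatorname{dom}F=\{\lambda\in\Lambda:F(\lambda)\neq\emptyset\}$.

When convenient, we identify a nonzero vector $\lambda\ge0$ with its positive multiple in $\Lambda$.

**Theorem 2.1** (see [11, 21] and [7, Sec. 2]). *One has $E(\mathrm P)=F(\operatorname{ri}\Lambda)$ and $E^w(\mathrm P)=F(\Lambda)$.*

The existence theorem of Gowda and Pang takes the following form for $g_\lambda$.

**Theorem 2.2** (see [5] and [7, Theorem 2.2]). *A weight $\lambda$ belongs to $\operatorname{dom}F$ if and only if $g_\lambda(x)\in K^*$ for some $x\in D$. Equivalently, the system*
$$Cx\le d,\qquad\eta\ge0,\qquad g_\lambda(x)+C^T\eta=0\tag{2.3}$$
*has a solution $(x,\eta)$.*

For a fixed $\lambda$, the system (2.3) is linear.

**Definition 2.2.** A vector $r\in K$ *excludes* the weight $\lambda$ if $\langle g_\lambda(x),r\rangle<0$ for all $x\in D$.

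**Lemma 2.1.** *A weight $\lambda$ lies outside $\operatorname{dom}F$ if and only if some $r\in K$ excludes it. Every such $r$ satisfies*
$$\omega_\lambda(r',r)\le0\qquad\forall r'\in K.\tag{2.4}$$

*Proof.* An excluded weight lies outside $\operatorname{dom}F$ by Theorem 2.2. Conversely, if $\lambda\notin\operatorname{dom}F$, the polyhedron $g_\lambda(D)-K^*$ does not contain $0$. Hence some $r$ satisfies $\langle g_\lambda(x)-\xi,r\rangle<0$ for all $x\in D$ and $\xi\in K^*$. Scaling $\xi$ shows that $r\in K^{**}=K$, and taking $\xi=0$ shows that $r$ excludes $\lambda$. To obtain (2.4), replace $x$ by $x+tr'$, use (2.2), and let $t\to+\infty$. ■

We use two standard computational facts.

First, linear programs and systems of weak or strict linear inequalities are solvable in polynomial time [19]. Thus the standing assumptions on (P) can be checked, and a basis of $\operatorname{span}K$ can be found, in polynomial time. If $k$ is bounded, a finite generating set of $K$ can then also be found in polynomial time.

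Second, for a fixed number of variables, the solvability of a Boolean combination of polynomial inequalities is decidable in time polynomial in the size of the formula and the degrees [17].

## 3. Nonemptiness of the Domain

Consider the following questions about a problem (P) with rational data:
$$(\mathrm Q)\quad\text{Is }\operatorname{dom}F\cap\operatorname{ri}\Lambda\neq\emptyset\,?\qquad\qquad(\mathrm Q^w)\quad\text{Is }\operatorname{dom}F\neq\emptyset\,?$$
By Theorem 2.1, they ask whether $E(\mathrm P)$ and $E^w(\mathrm P)$, respectively, are nonempty. Our main result reads as follows.

**Theorem 3.1.** *Fix $m_0\in\{1,2,\dots,\infty\}$ and $k_0\in\{0,1,\dots,\infty\}$. On the problems with $m\le m_0$ and $k\le k_0$, each of the questions $(\mathrm Q)$ and $(\mathrm Q^w)$ is*

(i) *decidable in polynomial time if $m_0=1$, or $k_0\le2$, or $m_0=2$ and $k_0<\infty$;*

(ii) *$\exists\mathbb R$-complete if $m_0=k_0=\infty$, even under the restriction $D=\mathbb R^n_+$;*

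(iii) *NP-complete in all other cases.*

The proof is completed in Sec. 5. The three lemmas of this section give the upper bounds for (Q).

**Lemma 3.1.** *If $m=2$ and generators $r^1,\dots,r^N$ of $K$ are part of the input, then $(\mathrm Q)$ is decidable in polynomial time.*

*Proof.* Write the positive weights as $\lambda=(1,s)$ with $s>0$. Call $s$ *exceptional* if it is the root of a function
$$s\mapsto\omega_1(r^j,r^l)+s\,\omega_2(r^j,r^l)$$
that is not identically zero. There are at most $N^2$ exceptional values, and each can be tested by (2.3).

Put $\pi_ir=(a_i^Tr,b_i^Tr)\in\mathbb R^2$ and $\pi r=(\pi_1r,\pi_2r)\in\mathbb R^4$. With the notation $[(u,v),(u',v')]=vu'-uv'$, we have
$$\omega_i(r,r')=[\pi_ir,\pi_ir'],\qquad\langle g_i(x),r\rangle=[(u_i(x),v_i(x)),\pi_ir].$$
Say that $r$ has *type* $w=(w_1,w_2)\in\mathbb R^2\times\mathbb R^2$ if $\pi r=(\zeta_1w_1,\zeta_2w_2)$ for some $\zeta_1,\zeta_2>0$. We first construct a list of $O(N^3)$ types such that every vector excluding a nonexceptional weight has a listed type.

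Let $r$ exclude $\lambda=(1,s)$, where $s$ is not exceptional. Then $\pi r\ne0$. By Carathéodory's theorem,
$$\pi r=\sum_{j\in J}\xi_j\,\pi r^j,$$
where all $\xi_j>0$ and the vectors $\pi r^j$, $j\in J$, are linearly independent. By (2.4), the numbers $\omega_\lambda(r^j,r)$ are nonpositive. Since $\sum_{j\in J}\xi_j\omega_\lambda(r^j,r)=\omega_\lambda(r,r)=0$, those with $j\in J$ vanish:
$$[\pi_1r^j,\pi_1r]+[\pi_2r^j,s\,\pi_2r]=0\qquad(j\in J).\tag{3.1}$$
These are $|J|$ independent linear equations for the nonzero vector $(\pi_1r,s\pi_2r)\in\mathbb R^4$, and their coefficients do not depend on $s$. Hence $|J|\le3$.

- If $|J|=3$, the solutions form a line $\mathbb Rw$ that depends only on $J$, and $r$ has type $w$ or $-w$.
- If $J=\{j,l\}$, then (3.1) gives $\omega_\lambda(r^j,r^l)=0$. As $s$ is not exceptional, $\omega_1(r^j,r^l)=\omega_2(r^j,r^l)=0$. So $\pi_ir^j$ and $\pi_ir^l$ are linearly dependent for each $i$, and $\pi_ir$ is a positive multiple of one of $0,\pm\pi_ir^j,\pm\pi_ir^l$.
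- If $J=\{j\}$, then $r$ has type $\pi r^j$.

This gives the list. For a listed type $w$, put $\varphi_i(x)=[(u_i(x),v_i(x)),w_i]$ and
$$V_w=\{\zeta>0:(w_1,\zeta w_2)\in\pi K\},\qquad W_w=\{\sigma>0:\varphi_1+\sigma\varphi_2<0\text{ on }D\}.$$
The weight $(1,s)$ is excluded by a vector of type $w$ if and only if $s$ belongs to
$$W_w/V_w=\{\sigma/\zeta:\sigma\in W_w,\ \zeta\in V_w\}.$$

An affine function $c^Tx+\gamma$ is negative on $D$ if and only if $c=C^T\eta$ and $d^T\eta+\gamma<0$ for some $\eta\ge0$. Thus $V_w$ and $W_w$ are projections of solution sets of explicit linear systems. They are intervals, and linear programming determines their endpoints and whether these belong to them. The same information is then available for the interval $W_w/V_w$.

By Lemma 2.1, the answer to (Q) is negative exactly when no exceptional value passes the test (2.3) and the intervals $W_w/V_w$ cover all nonexceptional $s>0$. This can be checked in polynomial time. ■

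**Lemma 3.2.** *If $k\le2$, then $(\mathrm Q)$ is decidable in polynomial time, for any number of criteria.*

*Proof.* *Case 1. Some $\omega_i$ does not vanish on $K\times K$.* Then $k=2$. In a basis of $\operatorname{span}K$ we have $\omega_i=c_i\det$, with $c=(c_1,\dots,c_m)\ne0$. Some $b_i\in K^*$ is nonzero on $K$, so $K$ is a pointed cone or a half-plane. The two sets
$$\{r\in K:\ \pm\det(r',r)\le0\ \ \forall r'\in K\}$$
are the boundary rays of $K$. Let $r^+$ and $r^-$ generate them. Put
$$\Lambda_\pm=\{\lambda\in\operatorname{ri}\Lambda:\pm c^T\lambda>0\},\qquad\Lambda_0=\{\lambda\in\operatorname{ri}\Lambda:c^T\lambda=0\}.$$

Each nonempty set $\Lambda'$ among these is the relative interior of a polytope whose vertices, at most $m^2$ in number, are easily listed. A given $r\in K$ fails to exclude some weight in $\Lambda'$ if and only if, for some $x\in D$, the linear function $\lambda\mapsto\langle g_\lambda(x),r\rangle$ is positive at one of these vertices or zero at all of them. This can be tested by linear programming.

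By Lemma 2.1, a weight in $\Lambda_\pm$ lies outside $\operatorname{dom}F$ if and only if $r^\pm$ excludes it. The test therefore settles (Q), unless $r^\pm$ excludes all of $\Lambda_\pm$ for both signs and $\Lambda_0\ne\emptyset$. Assume that this happens. Then $c$ has entries of both signs, so $\Lambda_0\subset\overline{\Lambda_+}\cap\overline{\Lambda_-}$, and
$$\langle g_\lambda(x),r^\pm\rangle\le0\qquad(\lambda\in\Lambda_0,\ x\in D).\tag{3.2}$$

Fix a rational $r^0\in\operatorname{ri}K$, and suppose that $r$ excludes $\lambda\in\Lambda_0$. We claim that
$$r^0=\theta r+\theta_+r^++\theta_-r^-\quad\text{for some }\theta>0,\ \theta_\pm\ge0.$$
If $K$ is pointed, this holds because $r^0-\theta r\in K$ for small $\theta>0$. If $K$ is a half-plane, then $r^+$ and $r^-$ have opposite directions, so equality holds in (3.2). Hence $r\in\operatorname{ri}K$, and the claim holds again.

By the claim and (3.2), $r^0$ also excludes $\lambda$. One more test, with $r^0$ and $\Lambda_0$, therefore settles (Q).

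*Case 2. All $\omega_i$ vanish on $K\times K$.* Let $I_0$ be the set of indices $i$ such that $b_i$ vanishes on $K$, and let $I_1$ be its complement. For $i\in I_0$ put $t_i=v_i$ and $\rho_i=a_i$. For $i\in I_1$ there is a number $\gamma_i$ with $a_i^Tr=\gamma_ib_i^Tr$ on $K$, and we put $t_i=\gamma_iv_i-u_i$ and $\rho_i=b_i$. In both cases
$$\langle g_i(x),r\rangle=t_i(x)\langle\rho_i,r\rangle\qquad(r\in K).$$
Moreover, $t_i>0$ on $D$ for $i\in I_0$, and $\rho_i\in K^*$ for $i\in I_1$. We must decide whether
$$\sum_i\lambda_it_i(x)\rho_i\in K^*\quad\text{for some }x\in D,\ \lambda>0.\tag{3.3}$$

Choose a generating set $R$ of $K$ with $|R|\le4$. For $I\subset I_1$ with $|I|\le4$, define
$$\Sigma_I=K^*\cap\Big\{\sum_{i\in I\cup I_0}\nu_i\rho_i:\ \text{all }\nu_i>0\Big\},\qquad R_I=\{r\in R:\langle\sigma,r\rangle=0\ \ \forall\sigma\in\Sigma_I\},$$
where an empty sum is $0$. We claim that (3.3) holds if and only if, for some such $I$, the set $\Sigma_I$ is nonempty and some $x\in D$ satisfies
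$$t_i(x)>0\ \ (i\in I),\qquad t_i(x)\langle\rho_i,r\rangle\ge0\ \ (i\in I_1,\ r\in R_I).\tag{3.4}$$
These conditions require only polynomially many linear programs, so the claim finishes the proof.

Suppose that the conditions hold. Since $\Sigma_I$ is closed under addition, it contains a vector $\sum\nu_i\rho_i$ that is positive on $R\setminus R_I$. Put $\lambda_i=\nu_i/t_i(x)$ for $i\in I\cup I_0$, and $\lambda_i=\varepsilon$ otherwise. The sum in (3.3) is nonnegative on $R_I$ by (3.4). It is positive on $R\setminus R_I$ for small $\varepsilon>0$.

Conversely, let $(x,\lambda)$ satisfy (3.3). For each $r\in R$, put into $I$ one index $i\in I_1$ with $t_i(x)>0$ and $\langle\rho_i,r\rangle>0$, if there is one. For large $\theta$, the vector
$$\sigma=\sum_{i\in I_0}\lambda_it_i(x)\rho_i+\theta\sum_{i\in I}\rho_i$$
satisfies
$$\langle\sigma,r\rangle\ \ge\sum_{i\in I_1,\ t_i(x)<0}\lambda_i|t_i(x)|\langle\rho_i,r\rangle\ \ge\ 0\qquad(r\in R).$$
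Hence $\sigma\in\Sigma_I$. For $r\in R_I$ the left side is zero, so $\langle\rho_i,r\rangle=0$ whenever $t_i(x)<0$. This gives (3.4). ■

**Lemma 3.3.** *If $m$ is bounded or $k$ is bounded, then $(\mathrm Q)$ belongs to NP.*

*Proof.* We use the familiar device of guessing a basis. Fix a semialgebraic set $\Theta\subset\mathbb R^p$ defined over $\mathbb Q$. Consider a system of linear equations and weak inequalities whose coefficients are affine functions of $\theta\in\mathbb R^p$ with rational data. We show that the question whether it is solvable for some $\theta\in\Theta$ belongs to NP.

Write the system as $A(\theta)\xi=b(\theta)$, $\xi\ge0$. If it is solvable, it has a solution supported on linearly independent columns $A_j(\theta)$, $j\in J$. The certificate consists of $J$ and a set of rows giving a nonsingular square submatrix. Let $\Delta(\theta)$ be the determinant of this submatrix, and let $\Delta_j(\theta)$ be the numerators in Cramer's rule. Since $p$ is fixed, these polynomials can be computed in polynomial time by interpolation. It remains to decide whether some $\theta\in\Theta$ satisfies
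$$\Delta\ne0,\qquad\Delta\Delta_j\ge0\ \ (j\in J),\qquad\sum_{j\in J}\Delta_jA_j=\Delta b.$$
This takes polynomial time by [17].

If $m$ is bounded, apply this observation to (2.3), with $\Theta=\operatorname{ri}\Lambda$.

Now let $k$ be bounded. Let $h_i(x)\in\mathbb R^k$ list the values of $\langle g_i(x),\cdot\rangle$ on a basis of $\operatorname{span}K$. Whether $g_\lambda(x)\in K^*$ depends only on $\sum_i\lambda_ih_i(x)$. For a given $x$, some $\lambda>0$ satisfies $g_\lambda(x)\in K^*$ if and only if there are a set $I$ with $|I|\le2k$ and numbers $\nu_i>0$ such that
$$\sum_{i\in I}\nu_ig_i(x)\in K^*,\qquad h_j(x)\in\operatorname{span}\{h_i(x):i\in I\}\quad\text{for all }j.$$
To obtain $I$ from $\lambda$, keep the terms of $\sum_i\lambda_ih_i(x)$ corresponding to a basis of the span of all $h_i(x)$. By Carathéodory's theorem, the rest of the sum is a positive combination of at most $k$ of the other vectors. For the converse, give each $j\notin I$ a small positive weight and compensate by a small change of the $\nu_i$.

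Guess $I$. Take as parameters the numbers $\nu_i>0$, vectors $z_i\in\mathbb R^k$ for $i\in I$, and a $(k\times k)$-matrix $G$ with $\ker G=\operatorname{span}\{z_i:i\in I\}$. These parameters range over one of finitely many fixed semialgebraic sets. The observation above applies to the system
$$Cx\le d,\quad\eta\ge0,\quad\sum_{i\in I}\nu_ig_i(x)+C^T\eta=0,$$
$$h_i(x)=z_i\ \ (i\in I),\qquad Gh_j(x)=0\ \ (j=1,\dots,m).\qquad■$$

## 4. Hard Problems with Two or Three Criteria

Let $\Phi$ be a Boolean formula in $\ell$ variables, in conjunctive normal form with three literals in each clause. We assume that the all-false assignment does not satisfy $\Phi$. Satisfiability of such formulae is NP-complete [4].

**Theorem 4.1.** *From $\Phi$ one can construct in polynomial time*

(a) *an LFVO problem with $m=2$ and a common denominator, and*

(b) *an LFVO problem with $m=3$ whose recession cone is generated by three linearly independent vectors,*

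*such that, for each of them, $\operatorname{dom}F$ meets $\operatorname{ri}\Lambda$ if $\Phi$ is satisfiable, and $\operatorname{dom}F=\emptyset$ otherwise.*

Both constructions use a polytope whose projection to a plane lies above a parabola and touches it only at images of Boolean points. This idea is from [16, 13]. We prove the quantitative version that we need.

Let $\Pi$ be the polytope of points $p=\big((\xi_j),(s_j),(\xi_{ij})_{i<j}\big)$, with indices in $\{1,\dots,\ell\}$, such that
$$0\le s_j\le\min\{\xi_j,1-\xi_j\},\qquad\max\{0,\xi_i+\xi_j-1\}\le\xi_{ij}\le1,$$
and the values of the three literals in each clause have sum at least $1$. The $j$-th variable has value $\xi_j$, and its negation has value $1-\xi_j$. Taking all $\xi_j=1/2$ shows that $\Pi\ne\emptyset$. Put $H=\sum_j4^j$ and $\varepsilon=1/(4H+2)$, and define the linear functions
$$X=\sum_j4^j\xi_j,\qquad Y=\sum_j16^j\xi_j+2\sum_{i<j}4^{i+j}\xi_{ij},\qquad Z=Y-3\sum_js_j.$$

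**Lemma 4.1.** *On $\Pi$ one has $0\le X\le H$ and $X^2\le Z\le Y$. Moreover:*

(i) *If $\Phi$ is satisfiable, some $p^0\in\Pi$ has $X(p^0)>0$ and $Y(p^0)=X(p^0)^2$.*

(ii) *If $\Phi$ is unsatisfiable, then for every $p\in\Pi$ there is $p'\in\Pi$ with $X(p')=X(p)$ and $Z(p')\le Y(p)-1$. In particular, $Y\ge X^2+1$ on $\Pi$.*

*Proof.* Put $\delta_j=\xi_j(1-\xi_j)$, so that $\delta_j\ge s_j/2$. The number $\xi_i\xi_j-\xi_{ij}$ is at most $\xi_i\xi_j$ and at most $(1-\xi_i)(1-\xi_j)$. Averaging these bounds with the weights $1-\xi_j$ and $\xi_j$ gives $\xi_i\xi_j-\xi_{ij}\le\delta_j$. Hence
$$Y-X^2\ge\sum_j\Big(16^j-2\cdot4^j\sum_{i<j}4^i\Big)\delta_j=\sum_j\frac{16^j+8\cdot4^j}{3}\,\delta_j\ge8\sum_js_j.$$
This gives $X^2\le Z$. The other two bounds are clear.

For (i), take a satisfying assignment $\xi$, with $s_j=0$ and $\xi_{ij}=\xi_i\xi_j$.

For (ii), note that each clause has a literal of value at least $1/3$. If no $\xi_j$ belonged to $[1/3,2/3]$, rounding would give a satisfying assignment. So some $\xi_j$ lies in this interval. Obtain $p'$ from $p$ by setting the corresponding $s_j$ equal to $1/3$. ■

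*Proof of Theorem 4.1.* (a) Write $\Pi=\{p:Gp\le h\}$. Let
$$D=\{(p,\tilde p,\tau):\ Gp\le h,\ \ G\tilde p\le\tau h,\ \ \tau\ge0\},$$
$$f_1=\frac{-X(p)-X(\tilde p)-\varepsilon\tau}{1+\tau},\qquad f_2=\frac{Y(p)+Z(\tilde p)+\tau/2}{1+\tau}.$$
Since $\Pi$ is bounded, $D$ consists of the points $(p,\tau p',\tau)$ with $p,p'\in\Pi$ and $\tau\ge0$. At such a point,
$$f=\frac{\varphi(p)+\tau\psi(p')}{1+\tau},\qquad\text{where }\varphi=(-X,Y),\quad\psi=(-X-\varepsilon,\ Z+\tfrac12).$$
The denominators coincide, so by (2.1) the set $F(\lambda)$ consists of the minimizers of $\langle\lambda,f\rangle$ on $D$. Therefore
$$\lambda\in\operatorname{dom}F\iff\min_\Pi\langle\lambda,\varphi\rangle\le\min_\Pi\langle\lambda,\psi\rangle.\tag{4.1}$$

If $\Phi$ is unsatisfiable, Lemma 4.1(ii) gives for each $p$ a point $p'$ with $\psi(p')<\varphi(p)$. By (4.1), $\operatorname{dom}F=\emptyset$.

If $\Phi$ is satisfiable, put $X_0=X(p^0)$ and $\lambda=(2X_0,1)>0$. On $\Pi$ we have
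$$(X+\varepsilon)^2\le X^2+(2H+1)\varepsilon\le Z+\tfrac12.$$
Thus every $y\in\psi(\Pi)$ satisfies $y_2\ge y_1^2$, and
$$\langle\lambda,y\rangle\ge2X_0y_1+y_1^2\ge-X_0^2=\langle\lambda,\varphi(p^0)\rangle.$$
By (4.1), $\lambda\in\operatorname{dom}F$.

(b) Put $A=Y$ and $B=H^2-2HX+Y$. These are affine functions of $p$, and
$$A-X^2=B-(H-X)^2=Y-X^2\ge0\quad\text{on }\Pi.$$
Let
$$D=\{(x,p)\in\mathbb R^3\times\Pi:\ x_2\ge1,\ x_3\ge1,\ x_1\ge x_2+x_3\},$$
$$f_1=\frac{x_1}{x_2},\qquad f_2=\frac{x_2+A(p)}{x_3},\qquad f_3=\frac{x_3+B(p)}{x_1+H^2+1}.$$
Omitting the zero $p$-component, we have
$$K=\{r\in\mathbb R^3:\ r_2\ge0,\ r_3\ge0,\ r_1\ge r_2+r_3\}.$$
At a point $(x,p)\in D$, the vector $y=f(x,p)$ is positive. With $r_4=r_1$,
$$\langle g_i(x,p),r\rangle=v_i(x,p)\,(r_i-y_ir_{i+1})\qquad(i=1,2,3).\tag{4.2}$$
Moreover,
$$y_1y_2y_3=\frac{(1+A/x_2)(1+B/x_3)}{1+(H^2+1)/x_1}.\tag{4.3}$$

Suppose that $\Phi$ is unsatisfiable, and let $(x,p)\in D$. By Lemma 4.1(ii) and the Cauchy–Schwarz inequality,
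$$\frac A{x_2}+\frac B{x_3}\ge\frac{H^2}{x_2+x_3}+\frac1{x_2}+\frac1{x_3}>\frac{H^2+1}{x_1}.$$
So $y_1y_2y_3>1$. Since $A>0$, we have $x_2/y_2<x_3$. The vector $r=(x_1,x_2,x_2/y_2)$ therefore lies in the interior of $K$, and it satisfies
$$r_1=y_1r_2,\qquad r_2=y_2r_3,\qquad r_3<y_3r_1.$$
Multiply $r_2$ by $1+\delta$ and $r_3$ by $1+2\delta$, with a small $\delta>0$. The new vector lies in $K$ and makes all three numbers (4.2) negative. Hence $g_\lambda(x,p)\notin K^*$ for every $\lambda\in\Lambda$. As $(x,p)$ was arbitrary, Theorem 2.2 gives $\operatorname{dom}F=\emptyset$.

Suppose that $\Phi$ is satisfiable. At $p^0$ we have $A=X_0^2$ and $B=(H-X_0)^2$. Take
$$x=\theta\,(H+2\varepsilon,\ X_0+\varepsilon,\ H-X_0+\varepsilon).$$
Then $(x,p^0)\in D$ for large $\theta$. The numerator in (4.3) is at most $1+H/\theta+H^2/\theta^2$. The denominator is $1+H'/\theta$, where
$$H'=\frac{H^2+1}{H+2\varepsilon}>H.$$
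So $y_1y_2y_3<1$ for large $\theta$. Take the positive weight $\lambda=(1/v_1,\ y_1/v_2,\ y_1y_2/v_3)$, with the $v_i$ evaluated at $(x,p^0)$. By (4.2),
$$\langle g_\lambda(x,p^0),r\rangle=(1-y_1y_2y_3)\,r_1\ge0\qquad\forall r\in K.$$
Theorem 2.2 gives $\lambda\in\operatorname{dom}F$. ■

## 5. Realization of Open Semialgebraic Sets

**Theorem 5.1.** *Let $S$ be a nonempty open semialgebraic subset of $\{t\in\mathbb R^\ell:t>0\}$. There are an LFVO problem $(\mathrm P)$ and an injective linear map $\iota:\mathbb R^\ell\to\mathbb R^m$ such that*

(i) *$E(\mathrm P)=E^w(\mathrm P)$ and $f(E(\mathrm P))=\iota(S)$;*

(ii) *$\operatorname{dom}F$ is contained in $\operatorname{ri}\Lambda$ and is homotopy equivalent to $S$.*

In the construction, efficiency forces many ratios $u_i/v_i$ to have one common value $t_l$. Each of these criteria then multiplies its denominator by $t_l$. Linear inequalities connect these multiplications so that they evaluate polynomials.

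*Proof.* By the finiteness theorem [1, Theorem 2.7.2], an open semialgebraic set is a finite union of sets given by finitely many strict polynomial inequalities. By the distributive law, we can therefore write
$$S=\Big\{t>0:\ \max_{j\in J}p_j(t)>0\ \text{ for every }J\in\mathcal J\Big\}.\tag{5.1}$$
Here $p_1,\dots,p_s$ are nonzero polynomials, possibly repeated, and $\mathcal J$ is a partition of $\{1,\dots,s\}$ into blocks. After multiplying all $p_j$ by $t_1\cdots t_\ell$, we may assume:

(A) *No $p_j$ has a constant term, every variable occurs in some $p_j$, and every block contains a polynomial with a positive coefficient.*

The last condition holds because $S\ne\emptyset$. From now on we use only (5.1) and (A), so the construction also applies when these describe the empty set.

Write each monomial as a coefficient times a product of variables, with repetitions. Give each of these variable factors, in each monomial of each $p_j$, its own index $i\in\Gamma=\{\ell+1,\dots,m\}$. Let $t_{\kappa(i)}$ be the variable with index $i$. Define
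$$\iota(t)_l=-t_l\quad(l\le\ell),\qquad\iota(t)_i=t_{\kappa(i)}\quad(i\in\Gamma).$$

The variables of (P) are $x=(u,v,\tau)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^s$, and the criteria are $f_i=u_i/v_i$. Let $L$ be the subspace given by
$$\sum_{i=1}^mu_i=0,\qquad v_l=\sum_{i\in\Gamma,\ \kappa(i)=l}v_i\quad(l=1,\dots,\ell).\tag{5.2}$$
Let $O\subset L$ be the relatively open convex cone defined by the following inequalities.

- For all $i\in\Gamma$ and all $j$, we require $u_i>0$, $v_i>0$ and $\tau_j>0$.
- For each monomial of $p_j$, with coefficient $c$ and factor indices $i_1,\dots,i_e$, we require
$$c(\tau_j-v_{i_1})>0,\qquad c(u_{i_h}-v_{i_{h+1}})>0\quad(1\le h<e).\tag{5.3}$$
- For each block $J$, we require
$$\sum c\,u_{i_e}>0,\tag{5.4}$$
where the sum runs over all monomials of the polynomials $p_j$, $j\in J$.

The variables $\tau_j$, the variables $u_i,v_i$ with $i\in\Gamma$, and $u_2,\dots,u_\ell$ are coordinates on $L$. In these coordinates $O$ is a product of cones. Its factors involve the following disjoint groups of variables:

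- a variable $\tau_j$, together with the first denominators $v_{i_1}$ of the monomials of $p_j$;
- a pair $(u_{i_h},v_{i_{h+1}})$;
- the last numerators $u_{i_e}$ of the monomials of one block;
- one of the free variables $u_2,\dots,u_\ell$.

Each factor is nonempty, by (A) in the case of (5.4). Choose $x^0\in O$ and put
$$D=x^0+\overline O.$$
This is a polyhedron contained in $O$. By (5.2) and (A), all denominators are positive on $O$. Since $O$ is an open cone in $L$,
$$\theta x+x'\in D\quad\text{for all }x\in O,\ x'\in L\text{ and all sufficiently large }\theta.\tag{5.5}$$

**Claim 1.** *For $x\in D$ and $\lambda\in\Lambda$, one has $x\in F(\lambda)$ if and only if $\lambda_1v_1=\dots=\lambda_mv_m$ and $f(x)\in\iota(\mathbb R^\ell)$.*

The linear function
$$x'\mapsto\langle g_\lambda(x),x'\rangle=\sum_i\lambda_i(v_iu_i'-u_iv_i')$$
vanishes at $x$. If $x\in F(\lambda)$, then (5.5) shows that it is nonnegative on $L$, hence zero on $L$. Conversely, if it is zero on $L$, then $x\in F(\lambda)$.

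By (5.2), the function is zero on $L$ exactly when all $\lambda_iv_i$ are equal and $\lambda_iu_i=-\lambda_{\kappa(i)}u_{\kappa(i)}$ for $i\in\Gamma$. The common value of the $\lambda_iv_i$ is positive. Dividing by it turns the second condition into $f_i=-f_{\kappa(i)}$. This proves Claim 1.

Given $t\in\mathbb R^\ell$, $v_\Gamma=(v_i)_{i\in\Gamma}$ and $\tau$, define $v_1,\dots,v_\ell$ by (5.2), and put $u_i=\iota(t)_iv_i$ for all $i$. Then $\sum_iu_i=0$, so we obtain a point $x(t,v_\Gamma,\tau)\in L$. The set
$$U=\{(t,v_\Gamma,\tau):\ x(t,v_\Gamma,\tau)\in O\}$$
is open in a Euclidean space.

**Claim 2.** *The projection of $U$ to the $t$-space is $S$.*

Let $(t,v_\Gamma,\tau)\in U$. Every variable occurs in a monomial, and $u_i,v_i>0$ for $i\in\Gamma$, so $t>0$. For a monomial of $p_j$, induction along (5.3) gives
$$c\,u_{i_e}<\tau_j\,c\,t_{\kappa(i_1)}\cdots t_{\kappa(i_e)}.$$
By (5.4), $\sum_{j\in J}\tau_jp_j(t)>0$ for every block $J$. Hence $t\in S$.

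Conversely, let $t\in S$. Choose $\tau>0$ with $\sum_{j\in J}\tau_jp_j(t)>0$ for every block. For $0<\delta<1$, define successively along each monomial
$$v_{i_1}=(1-\delta\operatorname{sign}c)\,\tau_j,\qquad v_{i_{h+1}}=(1-\delta\operatorname{sign}c)\,t_{\kappa(i_h)}v_{i_h}.$$
The positivity conditions and (5.3) hold. As $\delta\to0$, the sum in (5.4) tends to $\sum_{j\in J}\tau_jp_j(t)$, so (5.4) holds for small $\delta$. This proves Claim 2.

By Claim 1, $\operatorname{dom}F\subset\operatorname{ri}\Lambda$ and
$$E(\mathrm P)=E^w(\mathrm P)=D\cap x(U).$$
By (5.5), every point of $x(U)$ has a positive multiple in $D$. Such a multiple lies in $x(U)$, has the same value of $f$, and corresponds to the same weight. Thus Claim 2 gives (i).

It also follows that $\operatorname{dom}F$ consists of the weights proportional to $(1/v_1,\dots,1/v_m)$, where $v_\Gamma$ ranges over the projection $V$ of $U$ to the $v_\Gamma$-space. Since $V$ is invariant under positive scaling, it is homeomorphic to $\operatorname{dom}F\times(0,\infty)$.

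The inequalities defining $U$ are affine in $(v_\Gamma,\tau)$ for fixed $t$, and affine in $(t,\tau)$ for fixed $v_\Gamma$. So both projections $U\to S$ and $U\to V$ have convex fibers. As $U$ is open, each projection has continuous local sections, and a partition of unity combines them into a global section. Moving linearly within the fibers retracts $U$ onto the image of this section. Both projections are therefore homotopy equivalences, which gives (ii). ■

The usual device of repeated squaring now shows how small the weights may have to be.

**Corollary 5.1.** *For every $\ell\ge2$ there is an LFVO problem with $4\ell$ criteria, $O(\ell)$ variables and constraints, and integer data bounded by an absolute constant, such that $\operatorname{dom}F\ne\emptyset$ and every $\lambda\in\operatorname{dom}F$ has a coordinate in the interval $\big(0,\,2^{-2^{\ell-2}}\big)$.*

*Proof.* Apply the construction to the inequalities
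$$t_1^2-2t_1>0,\qquad t_{l+1}-t_l^2>0\quad(1\le l<\ell),$$
each forming its own block. They contain $3\ell$ variable factors, so $m=4\ell$. Only finitely many different cones occur as factors of $O$. Hence $x^0$ can be chosen so that the inequalities defining $D$ have bounded integer data.

The set $S$ is nonempty, and $t_l>2^{2^{l-1}}$ on it. Let $i_1,i_2$ be the indices of the monomial $-t_{\ell-1}^2$. At a point of $F(\lambda)$, (5.3) gives $v_{i_2}>t_{\ell-1}v_{i_1}$. By Claim 1,
$$0<\lambda_{i_2}<\lambda_{i_1}/t_{\ell-1}<2^{-2^{\ell-2}}.\qquad■$$

*Proof of Theorem 3.1.* The answer to $(\mathrm Q^w)$ is positive if and only if the answer to (Q) is positive for some nonempty subset of the criteria. It suffices to consider subsets of size at most $k+1$. Indeed, the condition $g_\lambda(x)\in K^*$ depends only on the restriction of $\langle g_\lambda(x),\cdot\rangle$ to $\operatorname{span}K$, so Carathéodory's theorem applies in dimension $k$.

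(i) For $m=1$, solve (2.3). The other cases of (Q) follow from Lemmas 3.1 and 3.2. By the preceding remark, $(\mathrm Q^w)$ requires only polynomially many applications of these algorithms.

(iii) In these cases $m$ or $k$ is bounded. Lemma 3.3 puts (Q) in NP, and guessing a subset of the criteria does the same for $(\mathrm Q^w)$. Moreover, either $m_0=2$ and $k_0=\infty$, or $m_0\ge3$ and $k_0\ge3$. NP-hardness follows from part (a) or part (b) of Theorem 4.1, respectively.

(ii) Membership in $\exists\mathbb R$ follows from (2.3). For hardness we use the theorem of Mnëv and Shor [14, 20] (see also [12, Sec. 4]): *given a sign $+$ or $-$ for each triple $a<b<c$ in $\{1,\dots,N\}$, it is $\exists\mathbb R$-complete to decide whether there are $N$ points in the plane whose triples have these orientations.*

We may take $N\ge3$. After a translation, all $2N$ coordinates of the points are positive. Each orientation condition is a strict inequality for a polynomial with six quadratic monomials, three with coefficient $1$ and three with coefficient $-1$. We thus obtain a description (5.1) that satisfies (A) and has one polynomial in each block.

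The construction in the proof of Theorem 5.1 takes polynomial time. By Claims 1 and 2 and (5.5), both (Q) and $(\mathrm Q^w)$ have a positive answer exactly when $S\ne\emptyset$.

Finally, all factors of $\overline O$ now have dimension at most $7$. So generators $r^1,\dots,r^{n'}$ of $\overline O$ can be listed in polynomial time. The substitution
$$x=x^0+\sum_j\xi_jr^j$$
maps $\mathbb R^{n'}_+$ onto $D$ and gives an LFVO problem on the orthant. By (2.1), the variational inequalities depend only on the values of the numerators and denominators. Hence the substitution does not change $\operatorname{dom}F$. ■

## 6. Concluding Remarks

A given rational weight can always be tested by one linear program. Deciding whether any weight passes this test remains polynomial for recession cones of dimension two, one more than in the ray case of [7]. It becomes NP-complete in dimension three as soon as there are three criteria.

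With no bound on $m$ and $k$, the existence of an efficient solution has no polynomial-size certificates verifiable in polynomial time, unless $\mathrm{NP}=\exists\mathbb R$. Corollary 5.1 shows unconditionally that a weight written in binary cannot always serve as such a certificate.

Two related questions are not settled here.

**Question 1.** For which bounds on $m$ and $k$ can the equality $\operatorname{dom}F=\Lambda$ be decided in polynomial time?

**Question 2.** What is the least number of criteria needed in Theorem 5.1, in terms of $\ell$ and of the number and degrees of the polynomials defining $S$?
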